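# The Limits of Estimated Weights in Kernel Regression with Missing Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local linear regression, with the identity link, of an outcome that is missing at random given a covariate and auxiliary variables. Wang, Rotnitzky and Lin (2010) asked whether the inverse probability weighted estimator becomes more efficient when the selection probabilities are estimated nonparametrically, for instance under an additive model. With a fixed number of auxiliaries, and under boundedness and smoothness conditions, we show that an undersmoothed additive logistic fit lowers the variance only where the complete-case estimator is inconsistent. Our main result covers every estimate of the selection probabilities that does not use the outcomes and meets two weak calibration conditions. Suppose that the auxiliaries are Gaussian, that their number is proportional to the local sample size, that they enter the outcome linearly with homoscedastic errors, and that selection depends on a fixed number of them. We find, with its exact constant, the smallest attainable integrated squared error averaged over the direction of the outcome coefficients. A quadratic program attains it. In this model, consistent estimates of the selection probabilities gain nothing, and even the best weights recover only part of the gain from augmentation.

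**Key Words:** Additive models; Auxiliary variables; Balancing weights; Efficiency bound; Gaussian comparison; Inverse probability weighting; Kernel smoothing

## 1 INTRODUCTION

Inverse probability weighting separates the treatment of missing data from the analysis. One column of weights is computed without looking at the outcomes and is then passed to a standard procedure. For finite dimensional targets this convenience often costs nothing. Estimating the selection probabilities lowers the variance (Robins et al. 1994), and a sufficiently rich fit attains the efficiency bound (Hirano et al. 2003). Suitable weights even reproduce regression adjustment exactly (Deville and Särndal 1992; Bruns-Smith et al. 2023).

Our work is motivated by the different behavior that Wang, Rotnitzky and Lin (2010), hereafter WRL, found for regression curves. A parametric fit of the selection probabilities leaves the asymptotic variance of their inverse probability weighted (IPW) kernel estimator unchanged, whereas their augmented (AIPW) estimator reduces it. In their Section 7 they ask whether IPW could be improved by estimating these probabilities at nonparametric rates, and they suggest generalized additive models.

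Later work has examined particular estimates. With a fixed number of auxiliaries, Abrevaya et al. (2015) showed that a fully nonparametric kernel fit does reduce the variance. Zhou and Zhu (2020) showed that the reduction depends on the arguments and the convergence rate of the fit. Closest to our construction, J. Wang et al. (2022) chose weights to minimize an integrated, kernel-smoothed imbalance and derived convergence rates. For scalar targets, Yang et al. (2026) obtained limiting risks of ridge-type balancing estimators in proportionally growing dimension. To our knowledge, no exact bound over all methods of estimating the weights has been obtained for a regression curve.

In this paper we first settle the additive case for spline fits with a fixed number of auxiliaries. We then derive such a bound in a Gaussian linear model with $p\asymp nh$ auxiliaries, where $h$ is the bandwidth. It applies to all outcome-free weights that satisfy two calibration conditions, it concerns error averaged over the outcome coefficients, and it is attained. Its constant depends on the whole Fourier transform of the kernel, because the same weights must serve all the overlapping windows. The proof uses the comparison inequality of Gordon (1985), in the two-sided manner of Thrampoulidis et al. (2015) and the blockwise form of Akhtiamov et al. (2024). The new step is to solve the resulting problem when there are a diverging number of blocks coupled through the kernel.

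## 2 THE NONPARAMETRIC MODEL WITH MISSING OUTCOMES

We observe $n$ independent copies of $(Z,\boldsymbol U,R,RY)$. Here $Z$ is a scalar covariate, $\boldsymbol U$ is a vector of $p$ auxiliaries, and $R$ indicates that $Y$ is observed. The target is $\theta(z)=E(Y|Z=z)$, and outcomes are missing at random:
$$\Pr(R=1|Z,\boldsymbol U,Y)=\pi_0(Z,\boldsymbol U).$$
Throughout, $Z$ has a continuous positive density $f$ on $[0,1]$, $\theta$ is twice continuously differentiable, and $\pi_0$ is bounded away from 0 and 1. The kernel $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$, with $K(0)>0$. Write $K_h(t)=h^{-1}K(t/h)$, $\nu=\int K^2$, $c_2(K)=\int t^2K(t)dt$ and $b_K(z)=\nu/f(z)$.

WRL showed that their IPW and optimal AIPW estimators have asymptotic variances $W_{IPW}(z)/(nh)$ and $W_{opt}(z)/(nh)$, where
$$W_{IPW}(z)=b_K(z)E\left[\{Y-\theta(Z)\}^2/\pi_0\mid Z=z\right],$$
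$$W_{opt}(z)=W_{IPW}(z)-b_K(z)E\left[(\pi_0^{-1}-1)\{\delta_0-\theta(Z)\}^2\mid Z=z\right],\tag{1}$$
and $\delta_0=E(Y|Z,\boldsymbol U)$.

For studies with many auxiliaries we use the following model, in which $f$, $\theta$, $d_0$, $\sigma^2$ and $v$ do not depend on $n$.

**(M1)** $h\asymp n^{-\eta}$ for some $1/5\le\eta<1$, and $p/(nh)\to\gamma\in(0,\infty)$.

**(M2)** $\boldsymbol U\sim N(0,I_p)$ independently of $Z$. The probability $\pi_0$ is a fixed continuous function of $Z$ and of the vector $\boldsymbol S$ of the first $d_0$ auxiliaries.

**(M3)** $Y=\theta(Z)+\boldsymbol\beta^T\boldsymbol U+\varepsilon$, where $|\boldsymbol\beta|^2=v>0$, $E(\varepsilon|Z,\boldsymbol U)=0$ and $var(\varepsilon|Z,\boldsymbol U)=\sigma^2>0$.

One may regard $\boldsymbol U$ as centered and standardized given $Z$. After a rotation, (M2) covers selection through a fixed number of linear indices. Note that $p/n\to0$, so the outcome model is easy to fit.

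## 3 THE KERNEL ESTIMATING EQUATIONS WITH ESTIMATED WEIGHTS

Let $\mathcal D=\{(Z_i,\boldsymbol U_i,R_i):i\le n\}$. An *outcome-free* estimate of the selection probabilities is any collection $\hat\pi_i\in(0,1]$ computed from $\mathcal D$. It may use any feature of the model except $\boldsymbol\beta$. Put $w_i=1/\hat\pi_i$ and $\boldsymbol D_i(z)=\{1,(Z_i-z)/h\}^T$. The IPW estimator $\hat\theta_w(z)$ is the first component of the solution $\boldsymbol\alpha$ of
$$\sum_{i=1}^nR_iw_iK_h(Z_i-z)\boldsymbol D_i(z)\{Y_i-\boldsymbol D_i(z)^T\boldsymbol\alpha\}=0.\tag{2}$$
Replacing every $R_iw_i$ by 1 gives the infeasible full-data estimator $\hat\theta_{full}$.

Define
$$\boldsymbol\Gamma_w(z)=n^{-1}\sum_iR_iw_iK_h(Z_i-z)\boldsymbol D_i\boldsymbol D_i^T,\qquad\boldsymbol\Gamma(z)=E\{K_h(Z_1-z)\boldsymbol D_1\boldsymbol D_1^T\}.$$
We call the weights *calibrated* if, in probability,

**(C1)** $n^{-1}\sum_i(R_iw_i-1)g(Z_i,\boldsymbol S_i)\to0$ for every bounded continuous $g$;

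**(C2)** $\sup_{0\le z\le1}\|\boldsymbol\Gamma_w(z)-\boldsymbol\Gamma(z)\|\to0$.

The first condition says that weighting removes the selection effect. The second says that it does not change the smoother being used. Both hold for uniformly consistent estimates of $\pi_0$, but they do not require consistency.

Outcome-free weights are meant to serve whichever outcome is later analyzed. We therefore average the error over $\boldsymbol\beta$, drawn independently of $\mathcal D$ and the errors, with $E\boldsymbol\beta\boldsymbol\beta^T=vI_p/p$. For example, the outcome may depend on a single auxiliary chosen at random. For $a\in\{0,1\}$ let
$$\mathcal L_a(\hat\theta)=nh\int_0^1E\left[\{\hat\theta(z)-T_a(z)\}^2\mid\mathcal D\right]dz,$$
where
$$T_0=\theta+\tfrac12h^2c_2(K)\theta'',\qquad T_1=\hat\theta_{full}.$$
Thus $\mathcal L_0$ is the error after removal of the usual smoothing bias, and $\mathcal L_1$ is the error due to missingness.

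We now describe the weights that will attain the bound. Let
$$k_i(z)=h^{1/2}K_h(Z_i-z)\,(1,0)\boldsymbol\Gamma(z)^{-1}\boldsymbol D_i(z).$$
Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2[0,1]$ norm of scalar or vector functions. For $\boldsymbol x\in\mathbb R^n$ put
$$Q(\boldsymbol x)=\frac{\sigma^2}{n}\sum_ix_i^2\|k_i\|^2+\frac{v}{np}\Big\|\sum_ix_ik_i\boldsymbol U_i\Big\|^2.\tag{3}$$
Let $J=\lceil\log n\rceil$. Form strata by cutting $[0,1]$ into $L=\lceil J/h\rceil$ equal intervals and each coordinate of $\boldsymbol S$ into $J$ equally probable intervals. The *optimal weights* solve
$$\text{minimize }Q\{(R_iw_i-a)_{i\le n}\}\quad\text{subject to }w_i\ge1\text{ and }\sum_{i\in\mathcal C}(R_iw_i-1)=0\text{ for each stratum }\mathcal C.\tag{4}$$
If (4) is infeasible, set $w_i=1$. Like the programs of Zubizarreta (2015) and J. Wang et al. (2022), it trades imbalance against dispersion. It uses $f$, $v/\sigma^2$ and $\boldsymbol S$, but not the function $\pi_0$.

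## 4 ASYMPTOTIC PROPERTIES

### 4.1 Additive selection models

Our first result does not assume (M1)–(M3).

**THEOREM 1** *Let the distribution of the data be fixed. Suppose that $Y$ is bounded and that $(Z,\boldsymbol U)$ has a density on $[0,1]^{1+p}$ bounded away from zero and infinity. Suppose that $\mathrm{logit}\,\pi_0$ is a sum of twice continuously differentiable functions of the separate coordinates. Let $W_{IPW}(z)$, $cov(R,Y|Z=z)$ and $E\{\pi_0(1-\pi_0)|Z=z\}$ be continuous in $z$. Estimate $\mathrm{logit}\,\pi_0$ by maximum likelihood over additive cubic splines with $q$ equally spaced knots per coordinate, where $q^4/n\to\infty$ and $q^3/n\to0$. If $h\asymp n^{-1/5}$ and $0<z<1$, then*
$$\sqrt{nh}\{\hat\theta_w(z)-T_0(z)\}\to N\{0,W_{add}(z)\}$$
*in distribution, where*
$$W_{add}(z)=W_{IPW}(z)-b_K(z)\frac{cov(R,Y|Z=z)^2}{E\{\pi_0(1-\pi_0)|Z=z\}}.\tag{5}$$

The proof is in Appendix A.1. By Theorem 1 of WRL, the asymptotic bias of the complete-case estimator is $cov(R,Y|Z=z)/E(R|Z=z)$. The additive fit therefore helps exactly where that estimator is inconsistent. When selection depends on $Z$ alone it gains nothing, however predictive the auxiliaries are.

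By the Cauchy–Schwarz inequality, (5) equals (1) only if $\{\delta_0-\theta(z)\}/\pi_0$ is constant given $Z=z$. The numerator has conditional mean zero, so that constant must be zero. Hence $W_{add}(z)>W_{opt}(z)$ whenever augmentation has anything to offer.

### 4.2 The bound for all outcome-free weights

The kernel enters the bound through
$$\lambda(\omega)=\frac1\nu\left\{\int K(t)\cos(2\pi\omega t)dt\right\}^2,\qquad e(N)=\int_{-\infty}^\infty\frac{\lambda(\omega)}{1+N\lambda(\omega)}d\omega .$$
Since $\int\lambda=1$, the function $e$ decreases from 1 to 0 on $[0,\infty)$, while $Ne(N)$ increases.

Fix $z$, put $\rho=f(z)/\gamma$, and let $E_z$ denote expectation given $Z=z$. Let $G$ be an independent standard normal variable. Let $\mathcal W_z$ be the set of square integrable functions $w(\boldsymbol S,G)\ge1$ with $E(w|\boldsymbol S)=1/\pi_0(z,\boldsymbol S)$. Define
$$V_a(z)=\min_{w\in\mathcal W_z}\ \sup_{N>0}\left[\{\sigma^2+ve(N)\}E_z(Rw-a)^2-\frac{v\rho}{N}\{E_z(RwG)\}^2\right].\tag{6}$$

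**THEOREM 2** *Assume (M1)–(M3), let $a\in\{0,1\}$, and put $\mathcal B_a=\int_0^1b_K(z)V_a(z)dz$.*

*(I) For every outcome-free estimate of the selection probabilities whose weights are calibrated,*
$$\mathcal L_a(\hat\theta_w)\ge\mathcal B_a-o_p(1).$$

*(II) The weights (4) are calibrated, and for them $\mathcal L_a(\hat\theta_w)\to\mathcal B_a$ in probability.*

The proof is in Appendices A.2–A.4. The constant can be computed from two scalar equations. For $\tau>0$ let
$$w_\tau=1+\tau\{G+t(\boldsymbol S)\}_+,$$
where $t(\boldsymbol S)$ is the unique value that makes $E(w_\tau|\boldsymbol S)=1/\pi_0$. Put $r^2=E_z(Rw_\tau-a)^2$ and $A=E_z[\pi_0\Phi\{t(\boldsymbol S)\}]$, with $\Phi$ the standard normal distribution function. Also put $s=\sigma^2+ve(N)$ and $e_2(N)=\int\lambda^2/(1+N\lambda)^2$. Lemma 1 in the Appendix shows that
$$Ns=\rho vA,\qquad\tau^2s^2=\rho v^2r^2e_2(N)\tag{7}$$
has a unique positive solution $(\tau,N)$, and that $V_a(z)=s(r^2-\tau^2A)$.

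### 4.3 Comparison with consistent weights and with augmentation

Let $r_0^2(z)=E_z(1/\pi_0)-a$. To define an augmented competitor, split the sample into halves. For each subject, use the other half to compute the average $\tilde{\boldsymbol\beta}$ of $R\boldsymbol UY/\pi_0$, and the average $\tilde\theta(z)$ of $RY/\pi_0$ over $|Z-z|\le h$. An empty average is set to zero. Let $\hat\theta_{aug}$ be the unweighted local linear smoother of
$$Y^*=\tilde\theta(Z)+a\tilde{\boldsymbol\beta}^T\boldsymbol U+R\{Y-\tilde\theta(Z)-\tilde{\boldsymbol\beta}^T\boldsymbol U\}/\pi_0 .$$
For $a=1$ this is a cross-fitted AIPW estimator of WRL with known $\pi_0$. For $a=0$ it also uses the known mean of $\boldsymbol U$, as the weights are allowed to do.

**THEOREM 3** *Under (M1)–(M3), the following limits hold in probability.*

*(I) If outcome-free weights satisfy (C2) and $n^{-1}\sum_iR_i(w_i-1/\pi_{i0})^2\to0$, then $\mathcal L_a(\hat\theta_w)\to(\sigma^2+v)\int b_Kr_0^2$.*

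*(II) $\mathcal L_a(\hat\theta_{aug})\to\sigma^2\int b_Kr_0^2$.*

Part (I) says that consistent estimates do no better than the true probabilities. Together, the two parts show that the fraction of the gain from augmentation that the best weights must forgo is described by
$$\Lambda_a(z)=\frac{V_a(z)-\sigma^2r_0^2(z)}{vr_0^2(z)}.$$

**COROLLARY 1** *Let $N_0$ solve $N_0\{\sigma^2+ve(N_0)\}=\rho vE_z(\pi_0)$. Then*
$$0<e(N_0)<\Lambda_a(z)<1 .$$
*As $\gamma\to\infty$, $\Lambda_a(z)\to1$. As $\gamma\to0$, $\Lambda_a(z)\to0$ but $\Lambda_a(z)/\gamma\to\infty$. For the Epanechnikov kernel, $\Lambda_a(z)\ge c\gamma^{3/4}$ for some $c>0$ and all small $\gamma$.*

Thus some gain is always possible in this model, but only with inconsistent weights, and the full gain never is. For small $\gamma$, the loss is of larger order than the ratio of auxiliaries to local observations.

## 5 AN EXAMPLE

Take the Epanechnikov kernel, uniform $Z$, $\pi_0=1/2$, $v=\sigma^2$ and $\gamma=1/5$. Each interior window then holds about five complete cases per auxiliary. Here
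$$\int\lambda^2=\nu^{-2}\int(K*K)^2=\frac{25}{9}\cdot\frac{167}{385}<1.205.$$
Jensen's inequality gives $e(N)\ge1/(1+1.205N)$. With $e=e(N_0)$ we have $N_0(1+e)=5/2$, so $e^2+3.0125e\ge1$ and $e>0.30$. Asymptotically, every calibrated outcome-free method forgoes more than 30% of the variance reduction that augmentation achieves.

## 6 DISCUSSION

We have identified two limits to the improvement proposed by WRL. In an additive fit, only the component in $Z$ can follow a shrinking window, so the components in the auxiliaries have no first-order effect. Richer fits can do more. Under (M1)–(M3), however, no calibrated outcome-free fit can pass the bound (6). The reason is that weights must balance the auxiliaries in every window, whereas augmentation learns their coefficients once from the whole sample.

Theorem 2 does not cover weights that use the outcomes or that change with the target point. We have not proved it for other links or for non-Gaussian auxiliaries. Whether the same constant holds for independent non-Gaussian auxiliaries remains open.

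## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$. "With high probability" means with probability tending to one.

For small $h$, the eigenvalues of $\boldsymbol\Gamma(z)$ lie in $[c,C]$ for all $z\in[0,1]$. Moreover, $\boldsymbol\Gamma(z)=f(z)\mathrm{diag}\{1,c_2(K)\}+o(1)$ uniformly on $[h,1-h]$.

We also record the bias of (2). The smoother reproduces linear functions, and its weights $w_i$ are positive. A second-order Taylor expansion shows that, at an interior point where $\boldsymbol\Gamma_w-\boldsymbol\Gamma=o_p(1)$, it maps the values $\theta(Z_i)$ to $T_0(z)+o_p(h^2)$. Under (C2) this holds uniformly on $[h,1-h]$, and the error is uniformly $O_p(h^2)$ elsewhere. Since $nh^5=O(1)$, these errors contribute $o_p(1)$ to $\mathcal L_a^{1/2}$.

### A.1 Proof of Theorem 1

Let $\mathcal S$ be the additive spline space, and let $P_n$ denote the sample average. In this subsection use the inner product $\langle g,g'\rangle=E\{\pi_0(1-\pi_0)gg'\}$, whose norm is equivalent to the Lebesgue $L^2$ norm. Let $\Pi$ be the projection on $\mathcal S$ and $\boldsymbol B$ an orthonormal basis.

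Standard spline bounds (de Boor 2001) give $|\boldsymbol B|^2\le Cq$. They also give $\ell_n\in\mathcal S$ within $O(q^{-2})=o(n^{-1/2})$ of $\ell_0=\mathrm{logit}\,\pi_0$ in supremum norm.

Put $\boldsymbol s_n=P_n(R-\pi_0)\boldsymbol B$. Second moment calculations give
$$|\boldsymbol s_n|=O_p(\sqrt{q/n}),\qquad\|P_n\pi_0(1-\pi_0)\boldsymbol B\boldsymbol B^T-I\|=O_p(q/\sqrt n).$$
The score at $\ell_n$ is $\boldsymbol s_n+o_p(n^{-1/2})$. On a coefficient ball of radius $O(\sqrt{q/n})$ about $\ell_n$, the logit changes by $O(q/\sqrt n)$ uniformly. The negative Hessian there is therefore $I+O_p(q/\sqrt n)$.

By concavity the maximizer $\hat\ell$ lies within $O_p(\sqrt{q/n})$ of $\ell_n$. Since $q^{3/2}/n=o(n^{-1/2})$, the score equation then gives, for $\Delta=\hat\ell-\ell_0$,
$$P_n(\Delta-\boldsymbol B^T\boldsymbol s_n)^2=o_p(n^{-1}),\qquad P_n\Delta^2=O_p(q/n),\qquad\sup|\Delta|=o_p(1).\tag{A.1}$$

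Let $T=\sqrt{nh}\,P_n[K_hR\{Y-\theta(Z)\}/\hat\pi]$, where $K_h=K_h(Z-z)$. Expand
$$1/\hat\pi=1/\pi_0-(1/\pi_0-1)\Delta+O(\Delta^2).$$
The remainder contributes $O_p(q/\sqrt{nh})=o_p(1)$ to $T$. The linear term contributes $-\sqrt nP_n(g_h\Delta)$, where $g_h=\sqrt hK_hR(Y-\theta)(1/\pi_0-1)$ and $Eg_h^2=O(1)$.

By (A.1) and the Cauchy–Schwarz inequality, we may replace $\Delta$ by $\boldsymbol B^T\boldsymbol s_n$. Replacing $P_n(g_h\boldsymbol B)$ by its mean then costs $O_p(q/\sqrt n)$. That mean is $\langle\varphi,\boldsymbol B\rangle$, with $\varphi=\sqrt hK_h(\delta_0-\theta)/\pi_0$. Hence
$$T=\sqrt nP_n\left\{\sqrt hK_hR(Y-\theta)/\pi_0-(R-\pi_0)\Pi\varphi\right\}+o_p(1).$$

Let $\xi(Z)=cov(R,Y|Z)/E\{\pi_0(1-\pi_0)|Z\}$ and $\varphi_1=-\sqrt hK_h\xi(Z)$. Because $E\{(1-\pi_0)(\delta_0-\theta)|Z\}=-cov(R,Y|Z)$, the difference $\varphi-\varphi_1$ is orthogonal to every function of $Z$.

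Write $g\in\mathcal S$ as $g_0(Z)+g_1(\boldsymbol U)$ with $\int g_1=0$. The two parts are orthogonal under Lebesgue measure, so $\|g_1\|\le C\|g\|$. Therefore
$$|\langle\varphi-\varphi_1,g\rangle|\le C\sqrt h\,E\{K_h|g_1(\boldsymbol U)|\}\le C\sqrt h\|g\|.$$
Also, $\varphi_1$ is within $o(1)$ of $\mathcal S$ in norm, because $\xi$ is continuous, $K$ is Lipschitz and $qh\to\infty$. Thus $\|\Pi\varphi-\varphi_1\|\to0$, and
$$T=\sqrt{nh}\,P_nK_h\{R(Y-\theta)/\pi_0+(R-\pi_0)\xi(Z)\}+o_p(1).$$
The expression in braces is bounded and has mean zero given $Z$. Its conditional variance is $W_{add}/b_K$, so $T\to N\{0,f(z)^2W_{add}(z)\}$.

The same argument with kernel $tK(t)$ shows that the second component of the estimating function is $O_p(1)$ on this scale. Finally, $\boldsymbol\Gamma_w(z)\to f(z)\mathrm{diag}\{1,c_2(K)\}$ by (A.1). The theorem follows. ∎

### A.2 The Variational Problem and Proof of Corollary 1

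Fix $z$. Let $F(w)$ be the supremum in (6), and let $m(w)=E_z(RwG)$. Replacing $G$ by $-G$ leaves $F$ unchanged, so it suffices to consider $m(w)\ge0$.

**LEMMA 1** *System (7) has a unique positive solution $(\tau,N)$, which is continuous in $z$. At this solution $F(w_\tau)=s(r^2-\tau^2A)$. For every $w'\in\mathcal W_z$ with $m(w')\ge0$,*
$$F(w')\ge F(w_\tau)+\sigma^2E_zR(w'-w_\tau)^2.\tag{A.2}$$

*Proof.* The first equation in (7) determines $N\in(0,\rho v/\sigma^2]$ as a continuous function of $(z,\tau)$. By Jensen's inequality $r\ge r_0\ge c$, so the right side of the second equation is bounded below. As $\tau\to\infty$, $t(\boldsymbol S)\to-\infty$ uniformly, so $r^2=o(\tau^2)$. Hence the second equation has a root, and all roots lie in a compact subset of $(0,\infty)$ that does not depend on $z$.

Take any root and write $e=e(N)$ and $e_2=e_2(N)$. Gaussian integration by parts gives $m:=m(w_\tau)=\tau A$. Then (7) yields
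$$v\rho m^2/N=s\tau m=vNr^2e_2.\tag{A.3}$$
For $w=w_\tau$, the derivative of the bracket in (6) at $N'$ has the sign of $\rho m^2-r^2N'^2e_2(N')$. This decreases in $N'$ and vanishes at $N$. Therefore $F(w_\tau)=s(r^2-\tau m)$.

Now let $x=Rw_\tau-a$, $x'=Rw'-a$, $r'^2=E_zx'^2$ and $m'=m(w')$. Put $\psi=r\sqrt\lambda/(1+N\lambda)$. Completing a square under the integral gives, for every $N'>0$,
$$e(N')r'^2\ge2r'\int\sqrt\lambda\,\psi-\int(1+N'\lambda)\psi^2=2err'-r^2(e-Ne_2)-N'r^2e_2 .$$
Choose $N'=m'\sqrt{\rho/(r^2e_2)}$, or let $N'\to0$ if $m'=0$. Use $rr'\ge E_z(xx')$ and $vr\sqrt{\rho e_2}=s\tau$. We obtain
$$F(w')\ge\sigma^2E_zx'^2+2veE_z(xx')-2s\tau E_z(x'G)-vr^2(e-Ne_2).$$
By (A.3), the right side equals
$$F(w_\tau)+\sigma^2E_z(x'-x)^2+2sE_z\{(x-\tau G)(x'-x)\}.$$
When $R=0$ we have $x'=x$. When $R=1$,
$$x-\tau G=1-a+\tau t(\boldsymbol S)+\tau\{-G-t(\boldsymbol S)\}_+ .\tag{A.4}$$
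The part of (A.4) that depends only on $\boldsymbol S$ contributes zero, since $E(w'-w_\tau|\boldsymbol S)=0$. The last part is positive only where $w_\tau=1\le w'$. This proves (A.2).

Applying (A.2) to two roots shows that they give the same $w_\tau$, hence the same $\tau$ and $N$. Uniqueness and compactness give continuity in $z$. ∎

*Proof of Corollary 1.* Taking $w'=1/\pi_0$ in (A.2) gives $V_a<(\sigma^2+v)r_0^2$.

For the lower bound, note that $r^2-r_0^2=E_zR(w_\tau-1/\pi_0)^2$. The Cauchy–Schwarz inequality gives $m^2<(r^2-r_0^2)E_z\pi_0$. The inequality is strict because $w_\tau$ is nonconstant in $G$ and bounded below. Evaluating (6) at $N_0$,
$$V_a\ge\{\sigma^2+ve(N_0)\}(r^2-m^2/E_z\pi_0)>\{\sigma^2+ve(N_0)\}r_0^2 .$$

As $\gamma\to\infty$, $N_0\to0$ and so $\Lambda_a\to1$. As $\gamma\to0$, $F(w')\to\sigma^2r'^2$ for each fixed $w'$ with $m'>0$. Taking $w'=w_{\tau'}$ with $\tau'$ small gives $\Lambda_a\to0$.

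Next, $N_0\le C/\gamma$. The Fourier transform of $K$ is analytic, so $\lambda>0$ almost everywhere and $Ne(N)\to\infty$. Hence $\Lambda_a/\gamma\to\infty$. For the Epanechnikov kernel and large $N$, $\lambda(\omega)\ge c/N$ on a fixed fraction of $[N^{1/4},2N^{1/4}]$. Hence $e(N)\ge cN^{-3/4}$. ∎

### A.3 Reduction to a Quadratic Form

Assume (M1)–(M3) from now on. Let $I_l$ be the $l$th interval used in (4), $z_l$ its midpoint, and $n_l$ the number of subjects in it. Let $\bar k_l$ be $k_i$ with $Z_i$ replaced by $z_l$.

Expected stratum sizes are at least a power of $n$. Bernstein's inequality and a union bound therefore make averages of uniformly subexponential variables converge simultaneously over all intervals and strata. In particular, $n_l=nf(z_l)L^{-1}\{1+o_p(1)\}$ uniformly in $l$, and (C2) holds for the full-data smoother.

Since $K(0)>0$, we have $c\le\|k_i\|\le C$, and so $Q(\boldsymbol x)\ge c|\boldsymbol x|^2/n$. Put $d(z)=\nu/f(z)^2$. Then $\|\bar k_l\|^2=d(z_l)+o(1)$ uniformly for $z_l\in[2h,1-2h]$.

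Let $\boldsymbol x_l$ be the subvector of $\boldsymbol x$ for $I_l$. Let $\boldsymbol X_l$ be the $n_l\times(p-d_0)$ matrix of the auxiliaries other than $\boldsymbol S$. Define
$$\bar Q(\boldsymbol x)=\frac{\sigma^2}n\sum_l\|\bar k_l\|^2|\boldsymbol x_l|^2+\frac v{np}\Big\|\sum_l\bar k_l\boldsymbol X_l^T\boldsymbol x_l\Big\|^2,\qquad Q_S(\boldsymbol x)=\frac v{np}\Big\|\sum_l\bar k_l\sum_{Z_i\in I_l}x_i\boldsymbol S_i\Big\|^2 .$$

**LEMMA 2** *With high probability, $Q$ and $\bar Q$ are at most $C|\boldsymbol x|^2/n$ for all $\boldsymbol x$. Uniformly in $\boldsymbol x$,*
$$Q^{1/2}=(\bar Q+Q_S)^{1/2}+o_p(1)|\boldsymbol x|/\sqrt n.$$
*If (C2) holds and $x_i=R_iw_i-a$, then*
$$\mathcal L_a(\hat\theta_w)^{1/2}=Q(\boldsymbol x)^{1/2}+o_p(1)(1+|\boldsymbol x|/\sqrt n).$$

*Proof.* The largest singular value of a $j\times p$ standard Gaussian matrix exceeds $\sqrt j+\sqrt p+y$ with probability at most $\exp(-y^2/2)$ (Davidson and Szarek 2001). A union bound over $O(1/h)$ intervals gives, with high probability,
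$$\sup_z\Big\|\sum_{|Z_i-z|\le2h}\boldsymbol U_i\boldsymbol U_i^T\Big\|_{op}\le Cp.$$
On this event, replace $k_i$ in (3) by any functions $g_i$ with $|g_i(z)|\le h^{-1/2}1\{|Z_i-z|\le2h\}$. The resulting form is at most $C|\boldsymbol x|^2/n$, even if the $g_i$ depend on the data.

This proves the first claim. The second follows from the triangle inequality, because $k_i-\bar k_l$ is $O(1/J)$ times such a function when $Z_i\in I_l$.

For the third, the bias has already been shown to be negligible. The same bound lets us replace $\boldsymbol\Gamma_w^{-1}$, and its full-data version, by $\boldsymbol\Gamma^{-1}$. Then $\sqrt{nh}(\hat\theta_w-T_a)$ becomes $n^{-1/2}\sum_ix_ik_i(\boldsymbol\beta^T\boldsymbol U_i+\varepsilon_i)$. The conditional mean of its squared norm is $Q(\boldsymbol x)$. ∎

### A.4 Proof of Theorem 2

We regard $\tau,N,r,m,s,e$ and $e_2$ as the continuous functions of $z$ given by Lemma 1. A subscript $l$ on them denotes evaluation at $z_l$. Let $\mathcal D_0=\{(Z_i,\boldsymbol S_i,R_i):i\le n\}$. Given $\mathcal D_0$, the $\boldsymbol X_l$ are independent standard Gaussian matrices.

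**Step 1: Gaussian comparison.** Let $\boldsymbol u$ range over $\mathbb R^{p-d_0}$-valued functions whose coordinates lie in the span of the $\bar k_l$. Put $\boldsymbol b_l(\boldsymbol u)=\sqrt{v/p}\int\bar k_l\boldsymbol u$. Each window contains $O(p)$ subjects, so the Cauchy–Schwarz inequality gives, with high probability,
$$\sum_ln_l|\boldsymbol b_l(\boldsymbol u)|^2\le C\|\boldsymbol u\|^2.\tag{A.5}$$
Let $\boldsymbol G_l=(G_i)_{Z_i\in I_l}$, $\boldsymbol H_l\in\mathbb R^{p-d_0}$ and $\zeta_l\in\mathbb R$ be new independent standard normal variables. With $D=\sigma^2\sum_l\|\bar k_l\|^2|\boldsymbol x_l|^2-\|\boldsymbol u\|^2$, define
$$n\mathcal P(\boldsymbol x,\boldsymbol u)=D+2\sum_l\boldsymbol x_l^T\boldsymbol X_l\boldsymbol b_l,$$
$$n\mathcal A(\boldsymbol x,\boldsymbol u)=D+2\sum_l|\boldsymbol x_l|\boldsymbol H_l^T\boldsymbol b_l-2\sum_l|\boldsymbol b_l|\boldsymbol G_l^T\boldsymbol x_l .$$
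Let $\mathcal X$ be a compact subset of $\{|\boldsymbol x|\le C_1\sqrt n\}$ determined by $\mathcal D_0$, and let $\mathcal U=\{\|\boldsymbol u\|\le C_2\sqrt n\}$. For large $C_2$, Lemma 2 gives $\bar Q=\max_{\mathcal U}\mathcal P$ on $\mathcal X$ with high probability.

We use the following form of Theorem 1.1 of Gordon (1985). Consider two continuous Gaussian processes on $\mathcal X\times\mathcal U$ with the same mean. Suppose the covariance of the first is at least that of the second at every pair $(\boldsymbol x,\boldsymbol u),(\boldsymbol x',\boldsymbol u')$, with equality when $\boldsymbol x=\boldsymbol x'$. Then $\min_{\boldsymbol x}\max_{\boldsymbol u}$ of the first is stochastically at least as large as that of the second. The theorem is stated for finite sets and extends to compact sets by continuity.

Condition on $\mathcal D_0$, and add $2\sum_l\zeta_l|\boldsymbol x_l||\boldsymbol b_l|$ to $n\mathcal P$. By (A.5) this term is at most $Cn\max_l(|\zeta_l|/\sqrt{n_l})=o_p(n)$ in absolute value. The covariance of the resulting process exceeds that of $n\mathcal A$ by
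$$4\sum_l(|\boldsymbol x_l||\boldsymbol x_l'|-\boldsymbol x_l^T\boldsymbol x_l')(|\boldsymbol b_l||\boldsymbol b_l'|-\boldsymbol b_l^T\boldsymbol b_l')\ge0 .$$
This vanishes if $\boldsymbol x=\boldsymbol x'$ or $\boldsymbol u=\boldsymbol u'$. Consequently,
$$\min_{\mathcal X}\max_{\mathcal U}\mathcal A\ge\mathcal B_a-o_p(1)\quad\Longrightarrow\quad\min_{\mathcal X}\bar Q\ge\mathcal B_a-o_p(1).\tag{A.6}$$
We may also apply the inequality to the negated processes, with the roles of $\boldsymbol x$ and $\boldsymbol u$ exchanged. The function $\mathcal P$ is convex in $\boldsymbol x$ and concave in $\boldsymbol u$. For convex $\mathcal X$, the minimax theorem then gives
$$\max_{\mathcal U}\min_{\mathcal X}\mathcal A\le\mathcal B_a+o_p(1)\quad\Longrightarrow\quad\min_{\mathcal X}\bar Q\le\mathcal B_a+o_p(1).\tag{A.7}$$
It remains to construct an approximate saddle point of $\mathcal A$.

**Step 2: The point $\boldsymbol u^\circ$.** For continuous $g\ge0$, define the positive operator
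$$M_g\psi=p^{-1}\sum_ln_lg(z_l)\bar k_l\int\bar k_l\psi$$
on $L^2[0,1]$. Its norm is bounded, by the argument for (A.5). Take $\phi=N/(\rho d)$ and set
$$\boldsymbol u_0=\sqrt{v/p}\sum_l\sqrt{n_l}\,r_l\bar k_l\boldsymbol H_l,\qquad\boldsymbol u^\circ=(I+M_\phi)^{-1}\boldsymbol u_0,\qquad B_{lj}=\int\bar k_l(I+M_\phi)^{-1}\bar k_j .$$

For $\Psi\in L^2(\mathbb R)$ write $\Psi_{[l]}(y)=h^{-1/2}\Psi\{(z_l-y)/h\}$. Along any sequence with $z_l\to z\in(0,1)$,
$$\left\|M_g\Psi_{[l]}-\rho(z)g(z)d(z)\nu^{-1}(K*K*\Psi)_{[l]}\right\|\to0 .\tag{A.8}$$
For compactly supported $\Psi$ this is the convergence of a Riemann sum. Indeed, within $O(h)$ of $z_l$ we have $n_j/p=\{\rho(z)+o(1)\}/(Lh)$ and $\bar k_j=K_{[j]}/f(z)+o(h^{-1/2})$, and the rescaled mesh is $1/(Lh)\le1/J$. The general case follows by density, since the operators are bounded. These statements are deterministic on the event where the counts $n_l$ satisfy their uniform approximation.

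Choose $\Psi$ whose Fourier transform is that of $K$ divided by $1+N(z)\lambda$. Then $\Psi+N\nu^{-1}K*K*\Psi=K$. By (A.8) and $\|(I+M_\phi)^{-1}\|_{op}\le1$,
$$\|(I+M_\phi)^{-1}\bar k_l-\Psi_{[l]}/f(z)\|\to0.$$
Parseval's identity, and (A.8) with $g=r^2$, now give
$$B_{ll}\to de,\qquad p^{-1}\sum_jn_jr_j^2B_{lj}^2\to\rho r^2d^2e_2,\tag{A.9}$$
with the limits evaluated at $z$. Both quantities are bounded over all $l$. Since the sequence was arbitrary, the convergence is uniform on compact subsets of $(0,1)$.

We have $\boldsymbol b_l(\boldsymbol u^\circ)=(v/p)\sum_j\sqrt{n_j}\,r_jB_{lj}\boldsymbol H_j$. Put
$$\hat\alpha_l=n_l^{-1/2}\boldsymbol H_l^T\boldsymbol b_l(\boldsymbol u^\circ),\qquad\hat\chi_l=|\boldsymbol b_l(\boldsymbol u^\circ)|.$$
Given $\mathcal D_0$, both $\hat\chi_l^2$ and the term $j=l$ of $\hat\alpha_l$ are multiples of chi-square variables with $p-d_0$ degrees of freedom. They concentrate uniformly in $l$. Given also $\boldsymbol H_l$, the rest of $\hat\alpha_l$ is centered normal with variance at most $C|\boldsymbol H_l|^2/(pn_l)$, so it is uniformly $o_p(1)$.

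Let $\alpha=dver$ and $\chi=dvr\sqrt{\rho e_2}=ds\tau$. By (A.9),
$$n^{-1}\sum_ln_l\left[\{\hat\alpha_l-\alpha(z_l)\}^2+\{\hat\chi_l-\chi(z_l)\}^2\right]=o_p(1).\tag{A.10}$$
The first equation in (7) gives $\phi\chi/v=m$. Taking the inner product of $(I+M_\phi)\boldsymbol u^\circ=\boldsymbol u_0$ with $\boldsymbol u^\circ$, we find
$$n^{-1}\|\boldsymbol u^\circ\|^2=n^{-1}\sum_ln_l\{r_l\hat\alpha_l-\phi(z_l)\hat\chi_l^2/v\}\to\int(r\alpha-m\chi)f .\tag{A.11}$$
In particular, $\boldsymbol u^\circ\in\mathcal U$ with high probability for large $C_2$. We also note that
$$\int(\sigma^2dr^2+r\alpha-m\chi)f=\int b_Ks(r^2-\tau m)=\mathcal B_a.\tag{A.12}$$

**Step 3: The point $\boldsymbol x^\circ$.** Let
$$w_i^\circ=1+\tau(Z_i)\{G_i+t(Z_i,\boldsymbol S_i)\}_+,\qquad x_i^\circ=R_iw_i^\circ-a.$$
The function $t$ is bounded and continuous, and $E(R_iw_i^\circ|Z_i,\boldsymbol S_i)=1$. Uniformly in $l$,
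$$|\boldsymbol x_l^\circ|^2/n_l=r_l^2+o_p(1),\qquad\boldsymbol G_l^T\boldsymbol x_l^\circ/n_l=m_l+o_p(1),\qquad|\boldsymbol G_l|^2/n_l=1+o_p(1).\tag{A.13}$$

**Step 4: Proof of part (I).** Let $g=ds(1-a+\tau t)$, a bounded continuous function of $(Z,\boldsymbol S)$. Let $\mathcal X$ consist of the vectors $x_i=R_iw_i-a$ with
$$w_i\ge1,\qquad|\boldsymbol x|\le C_1\sqrt n,\qquad\Big|n^{-1}\sum_i(R_iw_i-1)g(Z_i,\boldsymbol S_i)\Big|\le\epsilon_n .$$
Choose $C_1$ large and let $\epsilon_n\to0$ slowly. By (C1), Lemma 2 and $Q\ge c|\boldsymbol x|^2/n$, with high probability the given weights either produce a point of $\mathcal X$ or have $\mathcal L_a>\mathcal B_a$. In the first case $\mathcal L_a\ge\min_{\mathcal X}\bar Q-o_p(1)$. By (A.6), it suffices to bound $\mathcal A(\boldsymbol x,\boldsymbol u^\circ)$ from below on $\mathcal X$.

By (A.10), uniformly on $\mathcal X$,
$$\mathcal A(\boldsymbol x,\boldsymbol u^\circ)=\frac1n\sum_l\left\{\sigma^2\|\bar k_l\|^2|\boldsymbol x_l|^2+2\sqrt{n_l}\,\alpha(z_l)|\boldsymbol x_l|-2\chi(z_l)\boldsymbol G_l^T\boldsymbol x_l\right\}-\frac{\|\boldsymbol u^\circ\|^2}n+o_p(1).$$
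The leading expression is convex in $\boldsymbol x$ because $\alpha>0$, so it lies above its tangent at $\boldsymbol x^\circ$. Its value there is $\mathcal B_a+o_p(1)$, by (A.11)–(A.13). Since $\alpha/r=dve$ and $\chi=ds\tau$, its gradient there has coordinates
$$2n^{-1}d(Z_i)s(Z_i)\{x_i^\circ-\tau(Z_i)G_i\},$$
up to a vector of norm $o_p(n^{-1/2})$.

Only subjects with $R_i=1$ can have $x_i\ne x_i^\circ$, and (A.4) applies to them. Its last term is positive only when $w_i^\circ=1$, in which case $x_i\ge x_i^\circ$. Therefore
$$\mathcal A(\boldsymbol x,\boldsymbol u^\circ)\ge\mathcal B_a+\frac2n\sum_ig(Z_i,\boldsymbol S_i)R_i(w_i-w_i^\circ)-o_p(1).$$
The middle term is uniformly $o_p(1)$, by the definition of $\mathcal X$ and the law of large numbers for $(R_iw_i^\circ-1)g$. This proves part (I).

**Step 5: Proof of part (II).** Now let $\mathcal X$ be the convex set of vectors that are feasible for (4) and satisfy $|\boldsymbol x|\le C_1\sqrt n$. In each stratum $\mathcal C$ put
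$$w_i^*=1+(w_i^\circ-1)\frac{\sum_{j\in\mathcal C}(1-R_j)}{\sum_{j\in\mathcal C}R_j(w_j^\circ-1)},\qquad x_i^*=R_iw_i^*-a.$$
Given the $(Z_j,\boldsymbol S_j)$, the numerator and denominator both have mean $\sum_{\mathcal C}(1-\pi_{j0})$. The ratios therefore tend to one uniformly. Thus $\boldsymbol x^*\in\mathcal X$ with high probability, and (A.13) also holds for $\boldsymbol x^*$.

Uniformly on $\mathcal U$,
$$\mathcal A(\boldsymbol x^*,\boldsymbol u)=\sigma^2\int dr^2f+\frac1n\left\{2\int\boldsymbol u_0^T\boldsymbol u-2\sum_ln_lm_l|\boldsymbol b_l(\boldsymbol u)|-\|\boldsymbol u\|^2\right\}+o_p(1).\tag{A.14}$$
Here the replacement of $\boldsymbol G_l^T\boldsymbol x_l^*$ by $n_lm_l$ is justified by (A.5). The replacement of $|\boldsymbol x_l^*|$ by $\sqrt{n_l}\,r_l$ has error $2n^{-1}\int\boldsymbol u_1^T\boldsymbol u$, where
$$\boldsymbol u_1=\sqrt{v/p}\sum_l(|\boldsymbol x_l^*|-\sqrt{n_l}\,r_l)\bar k_l\boldsymbol H_l .$$
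The $\boldsymbol H_l$ are independent of $(\mathcal D_0,\boldsymbol x^*)$. The conditional mean of $\|\boldsymbol u_1\|^2$ is thus at most $C\sum_l(|\boldsymbol x_l^*|-\sqrt{n_l}\,r_l)^2=o_p(n)$, so this error is also negligible.

The leading expression in (A.14) is concave in $\boldsymbol u$ because $m>0$. At $\boldsymbol u^\circ$ it equals $\mathcal B_a+o_p(1)$, by (A.10)–(A.12). Since $\boldsymbol u_0-\boldsymbol u^\circ=M_\phi\boldsymbol u^\circ$, its derivative there in the direction $\boldsymbol u-\boldsymbol u^\circ$ is
$$\frac2n\sum_ln_l\left\{\frac{\phi(z_l)\hat\chi_l}{v}-m_l\right\}\frac{\boldsymbol b_l(\boldsymbol u^\circ)^T\boldsymbol b_l(\boldsymbol u-\boldsymbol u^\circ)}{\hat\chi_l}.$$
This is uniformly $o_p(1)$, by (A.5), (A.10) and $\phi\chi/v=m$. Hence $\max_{\mathcal U}\mathcal A(\boldsymbol x^*,\boldsymbol u)\le\mathcal B_a+o_p(1)$, and (A.7) gives $\min_{\mathcal X}\bar Q\le\mathcal B_a+o_p(1)$.

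We next show that $Q_S$ is negligible on $\mathcal X$. Let $\bar{\boldsymbol S}_i$ be the population mean of $\boldsymbol S$ in the stratum of subject $i$. Since $E|\boldsymbol S-\bar{\boldsymbol S}|^2\to0$, we have $\sum_{Z_i\in I_l}|\boldsymbol S_i-\bar{\boldsymbol S}_i|^2=o_p(nh/J)$ uniformly in $l$. The constraints in (4) give
$$\sum_{Z_i\in I_l}x_i\boldsymbol S_i=\sum_{Z_i\in I_l}(R_iw_i-1)(\boldsymbol S_i-\bar{\boldsymbol S}_i)+(1-a)\sum_{Z_i\in I_l}\boldsymbol S_i .$$
Each point lies in the supports of $O(J)$ of the $\bar k_l$. By the Cauchy–Schwarz inequality,
$$\sup_{\mathcal X}Q_S\le\frac{CJ}{np}\{n\,o_p(nh/J)+O_p(n)\}=o_p(1).$$
By Lemma 2, the solution of (4) has $Q\le\mathcal B_a+o_p(1)$. In particular $|\boldsymbol x|=O_p(\sqrt n)$.

It remains to check calibration. In (C1) we may subtract from $g$ its population mean in each stratum. The remainder tends to zero in mean square, so (C1) follows from the Cauchy–Schwarz inequality. Within each $I_l$ we have $\sum(R_iw_i-1)=0$ and $\sum|R_iw_i-1|\le2n_l$. Since $K$ is Lipschitz, $\boldsymbol\Gamma_w$ differs from its full-data version by $O_p(1/J)$ uniformly, which gives (C2).

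Lemma 2 now yields $\mathcal L_a\le\mathcal B_a+o_p(1)$, and part (I) gives the reverse inequality. ∎

### A.5 Proof of Theorem 3

Let $x_{0i}=R_i/\pi_{i0}-a$. The law of large numbers gives
$$n^{-1}\sum_ix_{0i}^2\|k_i\|^2\to\int b_Kr_0^2 .\tag{A.15}$$

For part (I), Lemma 2 gives $\mathcal L_a=Q(\boldsymbol x_0)+o_p(1)$. The second term of $Q(\boldsymbol x_0)$ is $v/p$ times the sum over $j$ of $n^{-1}\|\sum_ix_{0i}k_iU_{ij}\|^2$. For $j\le d_0$ these terms have bounded mean, because $E(x_{0i}U_{ij}|Z_i)=0$. Given $\mathcal D_0$, the other terms are independent. Each has mean equal to the left side of (A.15) and variance at most twice its squared mean. Part (I) follows.

For part (II), direct calculation gives
$$Y^*-\{\theta+a(Y-\theta)\}=(R/\pi_0-a)\varepsilon+(R/\pi_0-1)(\theta-\tilde\theta)+(R/\pi_0-a)(\boldsymbol\beta-\tilde{\boldsymbol\beta})^T\boldsymbol U .$$
The smooth of $\theta+a(Y-\theta)$ is $T_a$ up to negligible bias. By (A.15), the smooth of the first term on the right has loss tending to $\sigma^2\int b_Kr_0^2$.

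Consider the sum of the other two terms within one half of the sample. Given the other half, $\boldsymbol\beta$ and all the $Z_i$, these sums are independent and centered. Their mean square tends to zero, because $E|\tilde{\boldsymbol\beta}-\boldsymbol\beta|^2=O(p/n)$ and $E\{\tilde\theta(Z)-\theta(Z)\}^2\to0$.

On an event determined by the $Z_i$ whose probability tends to one, the smoother's coefficients are bounded by $C(nh)^{-1}1\{|Z_i-z|\le h\}$. The loss from these terms therefore has mean $o(1)$ on that event. Part (II) follows from the triangle inequality. ∎
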